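# Imitating a Noisy Expert Efficiently: Reductions to and from Online Learning with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak supervisor is only useful if a learner can exploit it in reasonable time. We study imitation of a deterministic expert from a finite class $\Pi$ over horizon $H$. Each visited state yields one label, which is wrong with probability at most $\eta<1/2$. With unlimited computation, the number of episodes is known to be independent of $H$. We determine what happens for efficient learners.

Given an empirical risk minimization (ERM) oracle, the number of episodes for accuracy $\varepsilon$ is governed by $A/\varepsilon$. Here $A$ is the cost of efficiently predicting *clean* labels online, when a mistake costs $1$ and an abstention costs $\eta$. We give reductions in both directions for every class. They match up to an additive constant in $A$ and a factor depending on the number of actions, $\log(|\Pi|/\varepsilon)$ and $1-2\eta$.

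In particular, $\tilde O((1+\eta H)\log|\Pi|/\varepsilon)$ episodes always suffice when $\eta\le1/3$ and labels are seen before acting. If one-way functions exist, the factor $\eta H$ is unavoidable in polynomial time, even for a class with polynomial-time exact ERM.

## 1 Introduction

Policy learning is often supervised by imperfect teachers. Wang, Guo, Zhu and Liu [1] asked whether such supervision can replace clean supervision when the noise rates are unknown. Their method, PeerBC, solves a single classification problem, and its analysis concerns classification error. In their experiments, however, PeerBC suffers from distribution shift, and an interactive version does better.

The statistical side of this observation is now understood. Clean demonstrations allow learning with a number of episodes independent of the horizon [3]. Noisy demonstrations can require exponentially many, and interaction restores horizon-free rates [4, 5, 6]. These rates do not control running time. The optimal algorithm of [6], for example, keeps a weight for every policy. This leaves open whether a learner that only fits classifiers, as PeerBC does, can match them.

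We show that in general it cannot, and we identify the missing ability. An efficient learner must also be able to predict the expert's actions online, with the option of abstaining at price $\eta$. Conversely, this ability and an ERM oracle are enough. The online predictor need not tolerate any noise.

Our contributions, all for a deterministic expert in a finite class, are as follows.

1. We propose PeerRelay, which combines an ERM oracle with any online predictor of cost $A$ and needs $\tilde O((1+A)\log|\Pi|/\varepsilon)$ episodes for $\eta\le1/3$ (Theorem 1).
2. We convert any learner using $N$ episodes into an online predictor of cost $O(1+\varepsilon N)$, for a fixed number of actions (Theorem 2). For fixed $\eta$ and observation-dependent noise, this gives an oracle-free criterion for efficient horizon-free learning (Corollary 1).
3. Assuming one-way functions, we show that the worst-case price of noise for polynomial-time learners is linear in $\eta H$. With only $R$ rounds of interaction it is exponential in $\eta H/R$ (Theorem 3).
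4. If supervision arrives only after the action, as with a noisy step-level verifier, the worst-case price is linear in $H$ however small $\eta$ is (Theorem 4, under the same assumption).

### 1.1 Related Work

**Imitation from Noisy Experts** The confusion-matrix model is taken from [1], which builds on peer loss [2]. Sekhari et al. [4] assume an online regression oracle that works on noisy labels. Sriraman et al. [5] obtain $O(\log|\Pi|/\varepsilon)$ episodes for a deterministic expert under unknown bounded noise. Lee et al. [6] find the minimax rate for stochastic experts under known noise. We ask which computational primitive is necessary and sufficient.

**Reductions for Imitation** Forward training [7] and DAgger [8] reduce imitation to supervised and online learning. Li and Zhang [9] study classification oracles under additional structure. Our algorithm inherits stagewise progress from [7] and data aggregation from [8]. Handing over control when learned policies disagree is an existing heuristic [10]. Our use of it, to advance about $1/\eta$ steps in two rounds, appears to be new.

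**Online Learning with Abstention** The mistake-bound model is due to Littlestone [11]. Trade-offs between mistakes and abstentions are studied in [12, 13]. Blum [14] separated efficient batch learning from efficient online learning using one-way functions. Our hard class adapts his idea, with the key chain of a forward-secure generator [15].

**Computational Limits** Known gaps come from misspecification [16], or from one-step noisy classification [17]. In our hard class the expert is realizable and noisy classification is easy, so the gap is purely sequential.

## 2 Imitation from Weak Supervision

### 2.1 Overview of the Protocol

There are $K\ge2$ actions. At each step $h\le H$, the environment either ends the episode or shows an observation $x_h$. This choice may depend randomly on all earlier observations and actions, so finite-horizon MDPs are included. The expert $\pi^*$ belongs to a known finite class $\Pi$ of maps from observations to actions.

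Rewards are nonnegative, total at most $1$, and are never observed. Let $J(\pi)$ be the expected total reward. Let $\mathrm{err}(\pi)$ be the probability that $\pi$ departs from $\pi^*$ at some step of an episode. Then
$$J(\pi^*)-J(\pi)\le \mathrm{err}(\pi).$$
Our upper bounds control $\mathrm{err}$. Our lower bounds hold already for the regret on the left, and in MDPs.

### 2.2 Weak Supervision

**Noisy Labels** Every visit to an observation $x$ yields one label. Given the past, it equals $\pi^*(x)$ with probability at least $1-\eta$, where $0<\eta<1/2$. The noise is otherwise unknown and may vary between states. This covers every confusion matrix with diagonal at least $1-\eta$. The binary analysis in [1] only requires the two error rates to sum to less than one, whereas we need each to be below $1/2$.

*Uniform noise* means that each wrong label has probability exactly $\eta/(K-1)$. Until Section 5.2, the label is shown before the learner acts, so the learner may choose to follow it.

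**Learning Goal** A learner uses at most $N$ episodes in at most $R$ rounds. Within a round, episodes are run independently by strategies fixed at the start of the round. A strategy may react to everything in its own episode. Offline cloning has $R=1$, and $R=N$ is no restriction. The output policy must act without labels.

**ERM Oracle** Given labeled observations, the oracle returns a policy in $\Pi$ with the fewest disagreements. This is the PeerBC objective with the 0–1 loss and no penalty term. Throughout,
$$\rho=1-2\eta,\qquad \Lambda=6\rho^{-2}\ln(6|\Pi|/\varepsilon).$$

### 2.3 Online Prediction with Abstention

A *predictor* sees a fixed sequence $x_1,x_2,\dots$ one item at a time. It predicts an action or abstains, and then sees the clean label $y_h=\pi^*(x_h)$. Its cost is
$$\#\text{mistakes}+\eta\cdot\#\text{abstentions}.$$
It has *cost at most $A$* if its expected cost is at most $A$ for every $\pi^*\in\Pi$ and every sequence of length at most $H$.

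Always abstaining costs $\eta H$. The halving algorithm [11] costs $\log_2|\Pi|$, but enumerates $\Pi$.

## 3 PeerRelay: Weakly Supervised Imitation via Peer Agreement

### 3.1 Overview of the Idea

Start from arbitrary $\pi_0=\pi_1\in\Pi$. In round $j$, the previous policy $\pi_{j-1}$ serves as the *peer* of $\pi_j$.

> **PeerRelay.** For $j=1,\dots,R$:
>
> 1. Run $k$ *plain* episodes, following $\pi_j$.
> 2. Run $k$ *relay* episodes. Follow $\pi_j$ up to and including the first step where it disagrees with its peer. After that, follow the predictor when it predicts and the noisy label when it abstains.
> 3. Let $\pi_{j+1}$ be the ERM policy on all labels collected so far.
>
> Output $\pi_{R+1}$.

The predictor is restarted in each relay episode. From the first step on, it is fed the executed actions as if they were clean labels. They are clean for as long as the episode stays on the expert's path.

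**Intuition** The current policy is reliable on the part of the expert's path that the data cover. Beyond that part, the teacher is reliable for about $1/\eta$ steps. The difficulty is that the boundary varies between trajectories and is not observed. The peer locates it: if the new policy has corrected the first error of the old one, their first disagreement is exactly that error.

**Toy Example** Take $H=10^4$ and $\eta=0.01$, and let any wrong action end the episode. The teacher reaches the end with probability about $e^{-100}$. A learner that follows only its fitted policy may gain one step per round. With the predictor that always abstains, our analysis needs $404$ rounds, whatever the class.

### 3.2 Guarantee

**Theorem 1.** *Assume an ERM oracle for $\Pi$. In every environment, PeerRelay attains $\mathbb E\,\mathrm{err}\le\varepsilon$ in each of the following settings.*

*(a) Given a predictor of cost at most $A$, it uses $O(1+A)$ rounds and*
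$$N=O\big((1+A)\Lambda/\varepsilon\big).$$

*(b) With the predictor that always abstains and any $R\ge8$, it uses*
$$N=O\big(R\,e^{12\eta H/R}\Lambda/\varepsilon\big).$$
*For $R=8+\lceil\eta H\rceil$, this is $O((1+\eta H)\Lambda/\varepsilon)$.*

*It makes one oracle call per round. Its remaining time is polynomial in $N$, $H$, and the times needed to evaluate a policy and run the predictor.*

The proof is in Appendix A. No noise rate is estimated: the bound $\eta$ only sets $k$ and $R$.

Part (a) separates denoising from online prediction. For example, parities and Boolean halfspaces have polynomial-time online learners whose mistake bounds are polynomial in the dimension, by Gaussian elimination and by [18]. These learners assume clean labels. Together with an ERM oracle, they nevertheless give horizon-free imitation of a noisy expert.

## 4 Why Is Online Learning Necessary?

The converse holds for every class and every learner.

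**Theorem 2.** *Let $\varepsilon\le1/2$. Suppose a learner with $N$ episodes and $R$ rounds has expected regret at most $\varepsilon$ in every MDP with uniform noise. Then $\Pi$ has a predictor of cost at most*
$$8(K-1)\Big(1+R\ln\big(1+2\varepsilon N/R\big)\Big)\ \le\ 8(K-1)(1+2\varepsilon N).$$
*The predictor uses the same oracles as the learner. Its time is polynomial in $K$, $H$, and the running times of the learner and its output policy.*

The proof (Appendix B) turns a sequence into a corridor in which a wrong action ends the episode. At a new state, we ask the learner how it would respond to each possible label. If its action ignores the label, we use that action as a prediction. Otherwise we abstain. A wrong prediction costs the learner an episode, and reliance on the label costs it an episode with probability at least $\eta/(K-1)$.

Theorems 1 and 2 determine the oracle-efficient episode complexity of each class, up to a factor $O(K\Lambda)$ and an additive constant in $A$.

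**Removing the Oracle** Consider classes indexed by a size parameter $n$. Call a learner *efficient and horizon-free* if it attains $\mathbb E\,\mathrm{err}\le\varepsilon$ with $\mathrm{poly}(n,\log H,1/\varepsilon)$ episodes, and both it and its output run in time $\mathrm{poly}(n,H,1/\varepsilon)$. Call an environment *passive* if actions do not affect its observations or its length. Learning in passive environments is ordinary batch learning from noisy labeled sequences.

**Corollary 1.** *Fix $K$ and $\eta$, and let the law of each label depend only on its observation. An efficient horizon-free learner for all environments exists if and only if both conditions hold:*

1. *Such a learner exists for passive environments.*
2. *Some $\mathrm{poly}(n,H)$-time predictor never abstains and makes $\mathrm{poly}(n,\log H)$ expected mistakes on every realizable sequence of length at most $H$.*

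The proof is in Appendix C.

## 5 The Computational Price of Weak Supervision

### 5.1 Noisy Demonstrations

**Theorem 3.** *Assume one-way functions secure against polynomial-size circuits. Let $H$ and $m$ be polynomially bounded functions of $n$. There is a class with two actions such that*
$$\log_2|\Pi|\le m(n+\log_2H+2),$$
*policies can be evaluated in polynomial time, and exact ERM takes polynomial time. For this class and $\varepsilon\le1/2$, every $\mathrm{poly}(n)$-time learner with expected regret at most $\varepsilon$ in all MDPs with uniform noise satisfies, for large $n$,*
$$N\ \ge\ \frac{mR}{2\varepsilon}\Big(e^{(\eta H-8)/(8R)}-1\Big)\ \ge\ \frac{m(\eta H-8)}{16\,\varepsilon}.$$

Here the output policy must also run in polynomial time. The proof is in Appendix D.

For $\eta\le1/3$ and $\eta H\ge16$, the last bound matches Theorem 1(b) up to $n$ and logarithmic factors. The key length $n$ may be an arbitrarily small power of $H$. The trade-off with $R$ matches up to the constant in the exponent.

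For instance, take $m=1$, $\eta=\varepsilon=1/4$ and $H=n^c$, with $c$ large. The same class then behaves as follows.

| Setting | Episodes |
|---|---|
| Clean demonstrations, polynomial time [3] | $O(n)$ |
| Noisy labels, passive environment, polynomial time (Lemma 1) | $O(n)$ |
| Noisy labels, unlimited time [5] | $O(n)$ |
| Noisy labels, polynomial time | between $\Omega(H)$ and $O(nH)$ |
| Noisy labels, polynomial time, $o(H/\log n)$ rounds | impossible |

### 5.2 Supervision after the Action

Call labels *late* if they are shown only after the action. This includes the protocol of [5, 6], where labels arrive after the episode. With two actions, it also includes a verifier that reports $\mathbf 1\{a=\pi^*(x)\}$ with both error rates at most $\eta$. Such a report can be converted to a label and back.

**Theorem 4.** *For late labels, Theorems 1(a) and 2 hold with predictors that never abstain. In particular, $O(H\Lambda/\varepsilon)$ episodes suffice with an ERM oracle. Theorem 3 holds with $H/2$ in place of $\eta H$, even for noiseless labels.*

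The proof is in Appendix E. For efficient learners in the worst case, seeing the teacher's advice before acting is therefore worth a factor of about $\min(H,1/\eta)$.

## 6 Conclusion

For a realizable deterministic expert, efficient imitation from noisy labels requires batch denoising and online prediction of clean labels, and these two abilities suffice. Under a cryptographic assumption, the worst-case price is the expected number of teacher mistakes per episode.

Several questions remain. Our classwise bounds differ by a factor $O(K\Lambda)$. The hard class is a cryptographic construction, and a natural example would be valuable. We do not treat stochastic experts or misspecified classes, and we report no experiments.

## Appendix A: Proof of Theorem 1

### A.1 Two Preliminary Lemmas

Order the training episodes. Let $q_e(\pi)$ be the probability, given all earlier episodes, that episode $e$ visits an observation where $\pi$ and $\pi^*$ differ. The first lemma is a standard exponential-moment argument for bounded noise, as in [19].

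**Lemma 1.** *With probability at least $1-\varepsilon/3$, the following holds after every episode. Every ERM policy $\pi$ satisfies $\sum_e q_e(\pi)\le\Lambda$, where the sum is over the episodes so far.*

*Proof.* Fix $\pi$. Let $D$ count the visits so far at which $\pi$ and $\pi^*$ differ. Let $\Delta$ be the number of labels disagreeing with $\pi$ minus the number disagreeing with $\pi^*$.

At a visit counted by $D$, the quantity $\Delta$ increases by $1$ with probability at least $1-\eta$, and otherwise decreases by at most $1$. At other visits it is unchanged. Put $e^\beta=\sqrt{(1-\eta)/\eta}$. Since
$$(1-\eta)e^{-\beta}+\eta e^{\beta}=\sqrt{1-\rho^2}\le e^{-\rho^2/2},$$
the process $\exp(-\beta\Delta+\rho^2D/2)$ is a supermartingale.

Let $Z_e$ indicate that episode $e$ contains a visit counted by $D$. Its conditional mean is $q_e(\pi)$, so $\mathbb E\,e^{-Z_e}\le e^{-q_e(\pi)/2}$ conditionally. Hence $\exp\sum_e(q_e(\pi)/2-Z_e)$ is also a supermartingale.

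Let $u=6|\Pi|/\varepsilon$. By Ville's inequality and a union bound, with probability at least $1-\varepsilon/3$ none of these $2|\Pi|$ processes ever exceeds $u$. An ERM policy has $\Delta\le0$, so $D\le2\rho^{-2}\ln u$. Finally,
$$\sum_e q_e(\pi)\le2\sum_eZ_e+2\ln u\le2D+2\ln u\le\Lambda.\qquad\square$$

**Lemma 2.** *A predictor of cost at most $A$ can be converted, with polynomial overhead, into one whose cost on each realizable sequence is at most $2A+2$ with probability at least $1-\varepsilon/3$. If the original never abstains, neither does the new one.*

*Proof.* Run $\lceil H^2\ln(3/\varepsilon)\rceil$ independent copies. Predict an action if more than half of the copies predict it, and abstain otherwise.

On a mistake, more than half of the copies pay $1$. On an abstention, at least half fail to predict the true label, and each of those pays at least $\eta$. The total cost is thus at most twice the average cost of the copies. By Hoeffding's inequality, that average exceeds $A+1$ with probability at most $\varepsilon/3$.

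If the copies never abstain, use a plurality vote. When it errs, at least half of the copies err. $\square$

### A.2 The Frontier

Fix the outcome of training. Let $\omega$ consist of a fresh expert trajectory $(x_h,y_h)_{h\le L}$ and a fresh random seed for the predictor. Let $\tau(\pi)$ be the first step of $\omega$ at which $\pi$ is wrong, or $\infty$ if there is none. Write $\tau_j=\tau(\pi_j)$. Then $\mathrm{err}(\pi)=\mathbb P_\omega(\tau(\pi)<\infty)$.

Fix $\lambda>0$ and run the predictor along $\omega$ with clean labels. Define
$$W(g)=\#\{\text{mistakes at steps}\le g\}+\frac{\eta}{\lambda}\,\#\{\text{abstentions at steps}\le g\}.$$
For $1\le g\le L$, let $\nu(g)$ be the largest $h\in[g,L]$ such that the steps strictly between $g$ and $h$ contain no mistake and at most $\lambda/\eta$ abstentions. By maximality,
$$\nu(g)=L\qquad\text{or}\qquad W(\nu(g))\ge W(g)+1. \tag{1}$$

Set $F_0=0$. The *frontier* $F_j$ is the largest of the following numbers over $i\le j$:

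- $\min(\tau_i,L)$;
- $\nu(\tau_{i-1})$, whenever $\tau_{i-1}<\tau_i$.

Call index $j$ *bad* on $\omega$ if $\tau_j\le F_{j-1}$.

**Lemma 3.** *For every $\pi\in\Pi$,*
$$k\,\mathbb P_\omega\big(\tau(\pi)\le F_j\big)\le4^\lambda\sum_{e\text{ in rounds }1,\dots,j}q_e(\pi).$$

*Proof.* Couple an episode of round $i$ to $\omega$. Give its predictor the seed of $\omega$, and show it the observations of $\omega$ for as long as its actions are the expert's. This preserves the law of the episode.

A plain episode sees all observations up to step $\min(\tau_i,L)$. Thus
$$q_e(\pi)\ge\mathbb P_\omega\big(\tau(\pi)\le\min(\tau_i,L)\big).$$

Now take a relay episode, and suppose $\tau_{i-1}<\tau_i$. The two policies first disagree at step $\tau_{i-1}$, where $\pi_i$ is correct. The predictor has received only clean labels so far. The episode therefore reaches step $\nu(\tau_{i-1})$ provided the teacher is right at the intervening abstentions. There are at most $\lambda/\eta$ of them, so given $\omega$ this has probability at least $(1-\eta)^{\lambda/\eta}\ge4^{-\lambda}$. Thus
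$$q_e(\pi)\ge4^{-\lambda}\,\mathbb P_\omega\big(\tau_{i-1}<\tau_i,\ \tau(\pi)\le\nu(\tau_{i-1})\big).$$

Each round has $k$ episodes of each type. Summing and applying a union bound proves the claim. $\square$

**Lemma 4.** *If $R\ge4(\lfloor B\rfloor+1)$, then*
$$\mathrm{err}(\pi_{R+1})\le\mathbb P_\omega(W(L)>B)+\frac4R\sum_{j\le R}\mathbb P_\omega(j\text{ bad})+\mathbb P_\omega(R+1\text{ bad}).$$

*Proof.* Suppose $W(L)\le B$ and $F_R<L$. Then $\tau_j$ is finite for every $j\le R$.

Consider consecutive indices $j,j+1\le R$, neither of them bad. We have
$$F_{j-1}<\tau_j\le F_j<\tau_{j+1}.$$
Hence $F_{j+1}\ge\nu(\tau_j)$. Since $F_{j+1}<L$, (1) gives $W(F_{j+1})\ge W(F_{j-1})+1$.

Consequently, at most $\lfloor B\rfloor$ of the disjoint pairs $(1,2),(3,4),\dots$ contain no bad index. The number of bad indices up to $R$ is then at least
$$\lfloor R/2\rfloor-\lfloor B\rfloor\ge R/4.$$
Markov's inequality bounds the probability of this event by the middle term.

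If instead $F_R=L$, any error of $\pi_{R+1}$ makes index $R+1$ bad. $\square$

### A.3 Completing the Proof

Take $k=\lceil15\cdot4^\lambda\Lambda/\varepsilon\rceil$. On the event of Lemma 1, Lemma 3 shows that each index is bad with probability at most $\varepsilon/15$. If $\mathbb P_\omega(W(L)>B)\le\varepsilon/3$ and $R\ge4(\lfloor B\rfloor+1)$, Lemma 4 gives $\mathrm{err}(\pi_{R+1})\le2\varepsilon/3$ on that event. Adding its failure probability gives $\mathbb E\,\mathrm{err}\le\varepsilon$. The number of episodes is $2kR$.

For (a), use the predictor of Lemma 2, with $\lambda=1$, $B=2A+2$ and $R=4(\lfloor B\rfloor+1)$.

For (b), take $\lambda=8\eta H/R$. Then $W(L)\le B:=R/8$ always holds, and $4(\lfloor B\rfloor+1)\le R$ because $R\ge8$. Finally, $4^\lambda\le e^{12\eta H/R}$. $\square$

## Appendix B: Proof of Theorem 2

**The environment.** Fix a realizable sequence $(x_h,y_h)_{h\le L}$. With probability $1-2\varepsilon$, an episode ends at once. Otherwise it enters a corridor, which shows $x_h$ at step $h$ and continues only if the action is $y_h$. Completing the corridor gives reward $1$.

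The expert has value $2\varepsilon$. So the learner's output, started inside the corridor, completes it with probability at least $1/2$. This probability is over both training and execution.

**The predictor.** A *run* simulates the training process, followed by one test episode of the output policy inside the corridor. Treat the test as an extra round in which labels are ignored.

Within each round, advance all corridor episodes together, one step at a time. Call an episode *alive* if it has not ended. Steps whose clean label has already been revealed can be simulated directly.

When the simulation first reaches a new step $h$, read $x_h$. For every alive episode, fix its internal randomness for this step and compute its *response map*, which sends each possible label to the resulting action. Then:

- If more than half of the alive episodes have the same constant response $a$, predict $a$.
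- Otherwise, abstain.

After $y_h$ is revealed, draw independent noisy labels and continue the simulation. The run has exactly the law of real training and testing. If its test episode completes the corridor, the whole sequence has been processed.

**Cost of one run.** At a new step, let $s\ge1$ episodes be alive, and let $s'$ survive. Define the *drop* as $\ln(1+s)-\ln(1+s')$.

On a mistake, $s'\le(s-1)/2$, so the drop is at least $\ln2$.

On an abstention, at least $s/2$ response maps differ from the constant $y_h$. Each such episode has a label that makes it fail, and that label has probability at least $\eta/(K-1)$. The expected drop is therefore at least
$$\frac{\mathbb E[s-s']}{1+s}\ge\frac{s}{2(1+s)}\cdot\frac{\eta}{K-1}\ge\frac{\eta}{4(K-1)}.$$

In both cases, the cost is at most $4(K-1)$ times the conditional expected drop. A correct prediction costs nothing, and drops are never negative.

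If $n_r$ episodes enter the corridor in round $r$, the drops in that round total at most $\ln(1+n_r)$. We have $\mathbb E\sum_rn_r\le2\varepsilon N$. By Jensen's inequality, the expected cost of a run, including the test, is at most
$$4(K-1)\Big(R\ln(1+2\varepsilon N/R)+\ln2\Big). \tag{2}$$
This bound holds whatever prefix was known when the run started.

**Restarts.** If a run ends before the sequence does, start an independent run. Run $i$ is needed with probability at most $2^{-(i-1)}$, so all runs together cost at most twice (2) in expectation.

After $\lceil\log_2H\rceil$ unsuccessful runs, abstain on the rest of the sequence. This adds at most $1$ to the expected cost. Since $8\ln2+1\le8$, the theorem follows. $\square$

## Appendix C: Proof of Corollary 1

**Necessity.** Condition 1 is a special case. For condition 2, apply Theorem 2 with $\varepsilon=1/4$ and replace abstentions by arbitrary guesses. The expected number of mistakes is at most $1/\eta$ times the cost.

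**Sufficiency.** Apply Lemma 2 to the predictor of condition 2, and choose $\lambda$, $B$ and $R$ as in Theorem 1(a). The resulting plain and relay strategies never consult a label.

Replace the ERM step of round $j$ as follows. Collect fresh episodes, each using a uniformly random one of the $2j$ strategies defined so far. Their observation sequences are i.i.d., and their labels are conditionally independent given the observations. They can therefore be replayed as a passive environment. Let $\pi_{j+1}$ be the output of the passive learner at accuracy $\varepsilon/(15R)$.

Fix the random seed of this output. If it depends on history, define $\tau$ by running it along the expert's trajectory. Lemma 4 and the coupling in Lemma 3 are unaffected.

There are no abstentions, so the factor $4^\lambda$ is not needed. The probability that $j+1$ is bad is at most $2j$ times the error of $\pi_{j+1}$ in the passive environment. Its expectation is at most $2\varepsilon/15$. Lemma 4 now gives
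$$\mathbb E\,\mathrm{err}(\pi_{R+1})\le\frac{\varepsilon}{3}+5\cdot\frac{2\varepsilon}{15}=\varepsilon.$$
Since $R=\mathrm{poly}(n,\log H)$, the learner is efficient and horizon-free. $\square$

## Appendix D: Proof of Theorem 3

By [20], the assumption gives a pseudorandom generator $G:\{0,1\}^n\to\{0,1\}^{n+1}$. That is, $G$ is computable in polynomial time, and no polynomial-size circuit distinguishes $G(U_n)$ from $U_{n+1}$ with non-negligible advantage.

**The class.** First let $m=1$. Observations are pairs $(h,z)\in[H]\times\{0,1\}^n$. For such a pair and a bit $b$, set $z_h=z$ and $y_h=b$, and compute backward:
$$(z_j,y_j)=G(z_{j+1}),\qquad j=h-1,\dots,1.$$
The policy $\pi_{h,z,b}$ plays $y_j$ at $(j,z_j)$ for every $j\le h$, and plays $0$ elsewhere. Call these $h$ observations its *chain*. The class consists of these policies and the all-zero policy, so its size is at most $2^{n+2}H$.

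For general $m$, tag each observation with an index in $[m]$, and choose one such policy separately for each index.

**ERM is easy.** The minimization separates over indices, so consider one index. If a policy's chain contains no data point, the policy agrees on the data with the all-zero policy. Otherwise, let $(j,z_j)$ be the deepest data point on its chain. The policy then agrees on the data with $\pi_{j,z_j,y_j}$.

It thus suffices to compare the all-zero policy with two candidates for each data point. This takes polynomial time.

**Online prediction is hard.** Draw $z_{H+1}$ uniformly, and set
$$(z_h,y_h)=G(z_{h+1}),\qquad x_h=(h,z_h),\qquad h=H,\dots,1.$$
This random sequence is realized by $\pi_{H,z_H,y_H}$.

By a hybrid argument over at most $H$ applications of $G$, the pair $(z_h,y_h)$ is computationally indistinguishable from uniform. Everything a predictor has seen before answering at step $h$ can be computed efficiently from $z_h$.

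Suppose a polynomial-time predictor answers at step $h$ with probability $p_h$. It then errs with probability at least $p_h/2-\mathrm{negl}(n)$. Its expected cost at that step is at least
$$p_h/2+\eta(1-p_h)-\mathrm{negl}(n)\ge\eta-\mathrm{negl}(n).$$
Its total expected cost is therefore at least
$$\eta H-o(1). \tag{3}$$

**From a learner to a predictor.** Consider an MDP with $m$ independent random corridors of this form, one for each index. Each is entered with probability $2\varepsilon/m$, and otherwise the episode ends at once.

Given a learner, build a predictor for the random sequence above. Place that sequence at a uniformly random index, and generate the other $m-1$ corridors privately. Perform one run from Appendix B, with the test episode started in the unknown corridor. Episodes in the other corridors are simulated directly. If the run ends before the sequence does, abstain on the rest.

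The corridors are identically distributed and the index is uniform. Hence the test succeeds with probability at least $1/2$, and the final abstentions cost at most $\eta H/2$ in expectation. At most $2\varepsilon N/m$ training episodes enter the unknown corridor in expectation. Combining (2) and (3),
$$\eta H-o(1)\le4R\ln\Big(1+\frac{2\varepsilon N}{mR}\Big)+4\ln2+\frac{\eta H}{2}.$$
For large $n$, this yields
$$R\ln\Big(1+\frac{2\varepsilon N}{mR}\Big)\ge\frac{\eta H-8}{8}.$$
Rearranging gives the first bound. The second follows from $e^t-1\ge t$. $\square$

## Appendix E: Proof of Theorem 4

**Upper bound.** With a predictor that never abstains, PeerRelay never reads a label before acting. Appendix A therefore applies unchanged. A constant predictor makes at most $H$ mistakes, which gives $O(H\Lambda/\varepsilon)$ episodes.

**Converse.** With late labels, every response map in Appendix B is constant. Predict the plurality response. On a mistake, $s'\le\lfloor s/2\rfloor$, so the drop is at least $\ln(3/2)>1/4$. Thus (2) still holds, for any noise rate including zero. After the last restart, guess instead of abstaining. This again adds at most $1$ to the expected cost.

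**Hardness.** In Appendix D, a predictor that never abstains has $p_h=1$. It therefore makes at least $H/2-o(1)$ expected mistakes. After an unsuccessful run, let the constructed predictor guess uniformly at random. These guesses contribute at most $H/4$ expected mistakes. The final calculation is then the same, with $H/2$ in place of $\eta H$. $\square$
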